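# The Value of Extra Clusters in Disjoint DNF Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Mishra, Oblinger and Pitt showed how to cluster Boolean data optimally by $k$ disjoint conjunctions in time $d^{O(k^2)}$. We ask how much time can be saved by outputting more than $k$ conjunctions. The answer has two parts. (1) With $k^{O(s\log 2s)}$ conjunctions the exponent can be divided by $s$. In particular, $2^{k^\theta}$ conjunctions bring it down to $k^{2-\theta+o(1)}$. (2) Under the randomized Satisfiability Hypothesis, $2^{k^\theta}$ conjunctions cannot bring it below $k^{2-O(\theta)}$, even for a constant factor approximation. The original exponent is therefore optimal up to a factor $k^{o(1)}$. The same reduction shows that disjoint DNF cannot be weakly learned by disjoint DNF in quasipolynomial time, unless NP has randomized quasipolynomial time algorithms.

## 1 Introduction

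Many clustering problems become easier when the algorithm may use more clusters than the solution it is compared with. Mishra, Oblinger and Pitt [MOP01] built this allowance into their model of PAC clustering: an $(\alpha,\beta)$ algorithm outputs $\beta k$ clusters and comes within a factor $\alpha$ of the best $k$.

Their example of conceptual clustering describes a distribution on $\{0,1\}^d$ by $k$ disjoint conjunctions. The aim is to maximize the expected length of the conjunction that contains a random point. They solve it with $\alpha=\beta=1$ by guessing, for each pair of clusters, a variable that separates the pair. This takes time $d^{O(k^2)}$ and makes no use of $\beta$.

In this paper we ask what $\beta$ is worth. We show that extra clusters do reduce the exponent, and that the reduction is, up to factors $k^{o(1)}$, polynomial in $\log\beta$.

**Trading clusters for time** Suppose the data is covered by $k$ disjoint terms of length at most $W$, and fix an accuracy $\eta$. For any $1\le s\le k$ we find, in time $d^{O(k^2/s)}k^{O(s\log 2s)}$, a family of $k^{O(s\log 2s)}$ disjoint terms. It covers all but an $\eta$ fraction of the data and loses at most $\eta W$ in quality (Theorem 3.1). Thus polynomially many clusters save any constant factor in the exponent. For $0<\theta\le1$, a budget of $2^{k^\theta}$ clusters gives running time
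$$d^{O(k^{2-\theta}\log^2k)}.$$
The algorithm guesses the separators of only $k/s$ clusters and obtains the others by rounding a linear program. The rounded terms overlap, but the program ensures that they can be cut into few disjoint pieces.

**Limits of the trade** The randomized Satisfiability Hypothesis (SH) says that for no $\kappa>0$ can a randomized algorithm decide 3SAT formulas of size $n$ in time $2^{O(n^{1-\kappa})}$. Assuming it, there is an absolute constant $c$ such that $2^{k^\theta}$ clusters do not suffice for running time
$$d^{O(k^{2-c\theta})}$$
(Theorem 4.3). This holds for every constant $\alpha$, even if the algorithm may leave any part of the data uncovered. So a polynomial saving in the exponent is possible with $2^{k^{\Omega(1)}}$ clusters and impossible with $2^{k^{o(1)}}$.

When $k$ is part of the input, we also show that no number of extra clusters permits a constant factor approximation in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Under SH, the time must be $2^{2^{\Omega(\sqrt{\log kd})}}$ (Theorem 4.2). All these lower bounds carry over to proper weak learning of disjoint DNF (Theorem 4.4). They come from one reduction that exponentiates a gap: a projection game of value $\nu$ yields data on which every good clustering has $2^{\Omega(1/\sqrt\nu)}$ terms.

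We do not determine the best value of $c$. Also, $k$ grows with $d$ in our hard instances, so we do not exclude time $f(k)d^{o(k^2)}$ for a rapidly growing $f$.

**Related Work** Clustering by long conjunctions was studied by Pitt and Reinke [PR88]. We know of no earlier improvement on the running time of [MOP01], and of no lower bound for their problem. For geometric objectives, extra clusters are known to improve the approximation ratio; see [LV92] for $k$–median and [MS22] for clustering by decision trees.

The closest lower bounds concern learning. Properly learning two-term DNF is NP-hard [PV88], even weakly and with any constant number of terms [KS08]. Those targets must overlap, since the method of [MOP01] handles a constant number of disjoint terms. Alekhnovich et al. [ABF+08] ruled out polynomial time proper learning of DNF and of decision trees. Koch, Strassle and Tan [KST23] proved, under the randomized Exponential Time Hypothesis (ETH), a lower bound of $d^{\tilde\Omega(\log\log k)}$ for learning $k$-leaf trees by DNF to error $1/d$. Theirs is the strongest bound we know, from a standard worst-case assumption, that applies to proper learning of disjoint DNF. It allows overlapping hypotheses. Ours does not, but it exceeds every quasipolynomial and holds for weak learning. No such bound is possible for tree targets, which are properly learnable in quasipolynomial time [EH89]. Under average-case assumptions, learning DNF takes superpolynomial time with any hypotheses [DSS16].

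Refutations of ETH were recently reported [Ant26, Ope26], and we do not use it. The deterministic form of SH is due to Stearns and Hunt [SH90]. The reported algorithms do not save a fixed power of $n$ in the exponent, so they do not contradict SH (see [Mol26]).

Several of our tools are borrowed. Signatures are from [MOP01]. Read as tournaments, they give the SINK function of [CMS20]. Guessing a small part of a solution in order to linearize the rest follows Arora, Karger and Karpinski [AKK99], and the rounding follows [RT87]. Splitting the complement of a term by its first false literal is classical [Abr79]. The coloring in Lemma 4.1 is the harmonious coloring of [LM87], and the last step of Lemma 4.3 is the usual decoding of a projection game from short lists.

## 2 Preliminaries

A *term* $t$ is a conjunction of literals on distinct variables from $x_1,\dots,x_d$, where $d\ge2$. Its length is $|t|$. Two terms are disjoint exactly when one contains a literal whose negation is in the other. A *clustering* $C$ is a set of pairwise disjoint terms. For a distribution $D$ on $\{0,1\}^d$, its coverage and quality are
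$$D(C)=\sum_{t\in C}D(t),\qquad Q(C,D)=\sum_{t\in C}|t|\,D(t).$$
We say that $C$ *covers* $D$ if $D(C)=1$. A sample $S$ is identified with its empirical distribution. We write $\log$ for $\log_2$ and $z_+$ for $\max(z,0)$.

An $(\alpha,\beta)$-PAC clustering algorithm receives $k,\gamma,\delta,\epsilon$ and examples from $D$. With probability $1-\delta$ it outputs a clustering $C$ of at most $\beta k$ terms such that $D(C)\ge1-\gamma$ and $Q(C,D)\ge\alpha Q(C^*,D)-\epsilon$. Here $C^*$ is the best clustering of at most $k$ terms that covers $D$. (The general definition in [MOP01] has $C^*$ cover the whole example space. Their DNF algorithm competes with every clustering that covers the data, and we follow the algorithm.) Throughout, $k\ge2$.

A *signature* assigns a literal $\ell_{ij}$ to each ordered pair of distinct indices in $[k]$, with $\ell_{ji}=\neg\ell_{ij}$. Say that $i$ *beats* $j$ at $x$ if $\ell_{ij}(x)=1$. Every point thus defines a tournament on $[k]$. We use two facts about tournaments.

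- At most one index beats all the others.
- At most $2a+1$ indices are each beaten at most $a$ times. Indeed, $n$ such indices play $\binom n2$ games among themselves, so $\binom n2\le an$.

## 3 Faster Clustering with More Terms

Let $1\le s\le k$, $0<\eta\le\frac12$ and an integer $1\le W\le d$ be given. Put
$$r=\lceil k/s\rceil,\qquad \zeta=\eta^2/40,\qquad q=\lceil\ln(1/\zeta)\rceil,$$
$$h=\lceil2s\ln(14s^3/\zeta)\rceil,\qquad b=6q(h+1),\qquad K=(qk^2)^{b+q+1}.$$
Then $\log K=O(s\log\frac1\eta\log\frac s\eta\log qk)$. For fixed $\eta$ we have $K=k^{O(s\log2s)}$.

For a clustering $C$, let $g_C(x)=\min(W,|t|)$ if $x$ lies in $t\in C$, and let $g_C(x)=0$ if $x$ is uncovered.

### 3.1 A linear program over rows

A *row with owner* $i$ is a sequence of literals $\rho=(\rho_j)_{j\ne i}$. It is a proposal for $(\ell_{ij})_{j\neq i}$. A point *satisfies* $\rho$ if it satisfies all these literals.

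Fix a sample $S$. If some sample point satisfies $\rho$, let $t_\rho$ be the conjunction of all literals true on all such sample points, and let $w(\rho)=\min(W,|t_\rho|)$. Otherwise let $w(\rho)=0$. Note that $t_\rho$ contains every literal of $\rho$.

A *guess* specifies the literals $\ell_{ij}$ of a signature for all pairs with $\min(i,j)\le r$. Given a guess, the *candidates* of $x$ are
$$\mathrm{Cand}(x)=\{i:\text{ no }j\le r\text{ beats }i\text{ at }x\}.$$
We allow only rows that agree with the guess. Hence the owner of any allowed row satisfied by $x$ is a candidate of $x$.

The program has a variable $y_\rho\ge0$ for each allowed row. Write
$$e(x,i)=\sum_{\rho:\ \mathrm{owner}(\rho)\ne i}y_\rho\,\rho_i(x)$$
for the fractional number of rows that claim to beat $i$ at $x$. We maximize $V=\sum_\rho y_\rho w(\rho)S(\rho)$ subject to
$$\sum_{\rho:\ \mathrm{owner}(\rho)=i}y_\rho=1\quad\text{for all }i\in[k],\tag{1}$$
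$$\sum_{\rho:\ x\text{ satisfies }\rho}y_\rho=1\quad\text{for all }x\in S,\tag{2}$$
$$E_{x\sim S}\sum_{i\in\mathrm{Cand}(x)}(e(x,i)-h)_+\le\zeta.\tag{3}$$
Constraint (3) becomes linear once a variable is added for each pair $(x,i)$.

### 3.2 The algorithm

Let $\lambda_1,\dots,\lambda_{k-1}$ be the literals of a row in some order. The points that do not satisfy the row are partitioned by the conjunctions
$$\lambda_1\wedge\dots\wedge\lambda_{u-1}\wedge\neg\lambda_u\qquad(1\le u\le k-1),$$
some of which may be unsatisfiable. We call these the *exits* of the row. The one with $u=1$ is the *first exit*.

> **Algorithm** cluster-with-extra-terms $(k,s,W,\eta,\delta)$
>
> 1. Draw a sample $S$ of size $\lceil8\eta^{-2}(dK\ln4+\ln(8/\delta))\rceil$.
> 2. Solve the program for every guess. Keep a guess and a feasible solution $y$ of the largest value $V$.
> 3. Repeat the following at most $\lceil(4/\eta)\ln(2/\delta)\rceil$ times.
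>
>    (a) For each owner, draw $q$ rows according to $y$, all draws being independent. Drop those that no sample point satisfies. List the rest as $\rho^1,\dots,\rho^n$ in nonincreasing order of $w$.
>
>    (b) For each $p\le n$ do the following. Let $i$ be the owner of $\rho^p$. Order the literals of each earlier row $\rho$ with $\rho_i$ first, or arbitrarily if $\rho$ also has owner $i$. A *piece of* $p$ is the conjunction of $t_{\rho^p}$ with one exit of each earlier row. Its *deviation* is the number of these exits that are not first exits.
>
>    (c) Let $C$ consist of all satisfiable pieces of deviation at most $b+q$.
>
>    (d) If $S(C)\ge1-\eta/2$ and $E_S(g_C)\ge V-\eta W/2$, output $C$ and stop.

**THEOREM 3.1.** *Let $C^*$ be a clustering that covers $D$ and has at most $k$ terms, each of length at most $W$. With probability at least $1-\delta$, the algorithm outputs a clustering $C$ of at most $K$ terms with*
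$$D(C)\ge1-\eta\qquad\text{and}\qquad Q(C,D)\ge Q(C^*,D)-\eta W.$$
*Its running time is $d^{O(k^2/s)}\,\mathrm{poly}(K,\log\frac1\delta)$.*

Taking $W=d$ and $\eta=\min(\gamma,\epsilon/d,\frac12)$ gives a $(1,\beta)$-PAC clustering algorithm with $\log\beta=O(s\log^3\frac{kd}{\gamma\epsilon})$. For fixed $\eta$ and large $k$, taking $s$ to be a small multiple of $k^\theta/\log^2k$ gives the bound stated in the introduction.

The theorem rests on three lemmas.

**LEMMA 3.1.** *If $C^*$ covers $S$, then for some guess the program is feasible and has value at least $Q(C^*,S)$.*

**LEMMA 3.2.** *The set $C$ in Step 3(c) is a clustering of at most $K$ terms.*

**LEMMA 3.3.** *Each repetition of Step 3 passes the test in 3(d) with probability at least $\eta/4$.*

*Proof of Theorem 3.1.* There are at most $4^{dK}$ clusterings with at most $K$ terms, and $C^*$ is one of them. Consider, for each such clustering $C$, the function $g_C/W$ and the indicator of being covered. By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ all these functions have sample means within $\eta/4$ of their true means.

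By the lemmas, with probability $1-\delta/2$ the algorithm outputs a clustering $C$ of at most $K$ terms with $S(C)\ge1-\eta/2$ and $E_S(g_C)\ge Q(C^*,S)-\eta W/2$. When both events occur, $D(C)\ge1-\eta$ and
$$Q(C,D)\ge E_D(g_C)\ge Q(C^*,S)-\tfrac34\eta W\ge Q(C^*,D)-\eta W.$$

There are at most $(2d)^{rk}$ guesses and $k(2d)^{k-1}$ rows, and $k\le rk\le2k^2/s$. Since $K\ge1/\eta$, the time bound follows. □

*Proof of Lemma 3.1.* We may assume that no term of $C^*$ is empty, since otherwise its quality is zero and we can replace it by $\{x_1,\neg x_1\}$. Let its terms be $t_1,\dots,t_{k'}$. Define a signature as follows.

- For $i<j\le k'$, let $\ell_{ij}$ be a literal of $t_i$ whose negation is in $t_j$.
- For $i\le k'<j$, let $\ell_{ij}$ be any literal of $t_i$.
- For $k'<i<j$, choose $\ell_{ij}$ arbitrarily.

At a point of $t_i$, index $i$ beats all others. So the point satisfies row $i$ of this signature and no other row of it.

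Rename the indices by a uniformly random permutation. Take the guess given by the renamed signature, and put $y_\rho=1$ on its $k$ rows. Then (1) and (2) hold. If the row $\rho$ belonging to $t_i$ is satisfied by a sample point, then $t_\rho$ contains $t_i$, so $w(\rho)\ge|t_i|$. Hence $V\ge Q(C^*,S)$.

It remains to satisfy (3). For this solution, $e(x,i)$ is the number of indices that beat $i$ at $x$. An index that is beaten $a$ times is a candidate only if none of those $a$ indices is renamed into $[r]$. This has probability at most $(1-r/k)^a\le e^{-a/s}$. At most $2a+1$ indices are beaten exactly $a$ times. The expectation of the left side of (3) is therefore at most
$$\sum_{a>h}3a^2e^{-a/s}\le7s^2\sum_{a>h}e^{-a/(2s)}\le14s^3e^{-h/(2s)}\le\zeta,$$
where we used $a^2e^{-a/(2s)}\le16s^2/e^2$. So some permutation satisfies (3). □

*Proof of Lemma 3.2.* Two different pieces of $p$ use different exits of some row, so they are disjoint. If $p'<p$, the points of a piece of $p'$ satisfy $\rho^{p'}$, while those of a piece of $p$ do not.

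A piece in $C$ is specified by $p$ and at most $b+q$ pairs (earlier row, exit). As $n\le qk$, there are at most $n(nk)^{b+q}\le K$ pieces, and they can be listed in this way. □

*Proof of Lemma 3.3.* Fix $x\in S$. Let $M(x)$ be the largest $w(\rho)$ among the drawn rows that $x$ satisfies, or $0$ if there are none.

A set of rows of total $y$-weight $\mu$ is missed by all draws with probability at most $e^{-q\mu}$. By (2), $x$ therefore satisfies no drawn row with probability at most $\zeta$. For $1\le j\le W$, let $\mu_j\le1$ be the weight of the rows that $x$ satisfies and that have $w\ge j$. By concavity,
$$\Pr[M(x)\ge j]\ge1-e^{-q\mu_j}\ge(1-e^{-q})\mu_j\ge\mu_j-\zeta.$$
Summing over $j$ and averaging over $x$ gives
$$E[E_S(M)]\ge V-\zeta W.\tag{4}$$

Call $x$ *crowded* if it satisfies a drawn row, with owner $i$ say, and more than $b$ draws $\rho$ of other owners have $\rho_i(x)=1$. By (3), all but a $\zeta$ fraction of the sample has $e(x,i)\le h+1$ for every candidate $i$. Fix such an $x$ and $i$. The number of draws of other owners with $\rho_i(x)=1$ is a sum of independent indicators with mean $q\,e(x,i)\le b/6$. By the Chernoff bound it exceeds $b$ with probability at most $2^{-b}$, and it is independent of the draws for owner $i$. The expected number of draws that $x$ satisfies is $q$, and their owners are all candidates. Hence $x$ is crowded with probability at most $q2^{-b}\le\zeta$. Altogether, the expected crowded fraction of the sample is at most $2\zeta$.

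Now suppose that $x$ satisfies a drawn row and is not crowded. Let $\rho^p$ be the first listed row it satisfies, and let $i$ be its owner. Then $x$ lies in a piece of $p$, whose length is at least $w(\rho^p)=M(x)$. This piece uses the first exit of an earlier row $\rho$ unless $\rho$ has owner $i$ or $\rho_i(x)=1$. Its deviation is thus at most $q+b$, and it belongs to $C$. Together with (4), this gives
$$E[1-S(C)]\le3\zeta,\qquad E[E_S(g_C)]\ge V-3\zeta W.$$

By Markov's inequality, the first test in 3(d) fails with probability at most $6\zeta/\eta$. Since $0\le E_S(g_C)\le W$, the second test succeeds with probability at least $\eta/2-3\zeta$. Both succeed with probability at least $\eta/2-3\zeta-6\zeta/\eta\ge\eta/4$. □

## 4 Lower Bounds

We prove hardness for a task that is easier than PAC clustering.

**DEFINITION 4.1.** *An $\alpha$-clusterer receives $k$, $W$ and examples from a distribution $D$ that is covered by $k$ disjoint terms, each of length exactly $W\ge1$. With probability at least $2/3$ it outputs a clustering $C$ with $Q(C,D)\ge\alpha W$.*

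There is no requirement on coverage. An $(\alpha,\beta)$-PAC clustering algorithm, run with $\epsilon=\alpha/2$ and $\gamma=\delta=1/3$, is an $(\alpha/2)$-clusterer. The algorithm of Section 3 is a $(1-\eta)$-clusterer, so our upper and lower bounds apply to the same task.

### 4.1 From games to distributions

A *projection game* $\Gamma$ consists of a bipartite multigraph $(A,B,E)$ without isolated vertices, a label set $\Sigma_v$ for each vertex, and a map $\pi_e:\Sigma_a\to\Sigma_b$ for each edge $e=(a,b)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $a$ to the label of $b$. The largest fraction of edges satisfied by one labeling is $\mathrm{val}(\Gamma)$.

We first delete every label of $A$ on which two parallel edges disagree. This preserves value $1$ and cannot increase the value. If a label set becomes empty, the game is unsatisfiable and we reject it.

Distinct $a,a'\in A$ are *adjacent* if they have a common neighbor in $B$. Labels $\lambda\in\Sigma_a$ and $\lambda'\in\Sigma_{a'}$ are *compatible* if $\pi_e(\lambda)=\pi_{e'}(\lambda')$ whenever $e=(a,b)$ and $e'=(a',b)$ are edges.

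**THEOREM 4.1.** *Let $\Gamma$ have maximum degree at most $\Delta$ and label sets of size at most $\sigma$. Let $0<\alpha\le1$, let $L$ be a positive integer, and put $P=\lceil24L/\alpha\rceil$. One can construct $k$, $W$ and a sampler for a distribution $D$ on $\{0,1\}^d$, where*
$$k=O(P^{5/2}\Delta^4|A|^{1/2}),\qquad d=O(k^3\sigma^2/\alpha),$$
*with the following properties.*

*(i) If $\mathrm{val}(\Gamma)=1$, then $D$ is covered by $k$ disjoint terms of length $W$.*

*(ii) If a clustering $C$ with at most $\alpha2^L/8$ terms has $Q(C,D)\ge\alpha W$, then $\mathrm{val}(\Gamma)\ge\alpha/(12L^2)$.*

*The construction, the sampler, and the computation of $D(t)$ for a given term all take time polynomial in $d$ and the size of $\Gamma$.*

Make $P$ copies of each $a\in A$ and call them *types*. A type inherits the labels of its vertex. Two types are adjacent if their vertices are. Each type will use two of the $k$ cluster indices. The next lemma lets types share indices, so that $k$ is only about $\sqrt{|A|}$.

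**LEMMA 4.1.** (cf. [LM87]) *A graph with $n$ vertices and maximum degree at most $\Delta_0$ can be properly colored, in polynomial time, with $(\Delta_0^2+1)(\lceil\sqrt n\rceil+1)$ colors so that no pair of colors appears on two edges.*

*Proof.* Let $g=\lceil\sqrt n\rceil$ and color the vertices one at a time. At a vertex $v$, avoid the following colors:

- those of vertices within distance two (at most $\Delta_0^2$);
- those already used $g$ times (at most $g$);
- those that already share an edge with the color of a neighbor of $v$ (at most $g\Delta_0^2$).

Some color remains. The new edges repeat no old pair. Their pairs also differ from each other, because the neighbors of $v$ have distinct colors. □

Form a graph with two vertices for each type. Join the two vertices of each type, and join all four pairs between adjacent types. The graph has $2P|A|$ vertices and degree at most $3P\Delta^2$. Color it by Lemma 4.1, with palette $[k]$, and let $I(u)$ be the set of two colors of type $u$. The coloring has these properties:

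(a) Each pair $\{i,j\}$ has at most one *role*. Either it is $I(u)$ for one type $u$, or it joins $I(u)$ to $I(u')$ for one adjacent pair $\{u,u'\}$, or it has no role.

(b) Adjacent types have disjoint index sets.

(c) The types adjacent to a given type have pairwise disjoint index sets.

**The variables** Each pair $\{i,j\}$ gets a *block* of variables. We call the two values of such a variable $i$ and $j$.

- If $\{i,j\}=I(u)$, the block has one variable for each label $\lambda$ of $u$. This variable *names $\lambda$ for $u$*.
- If $\{i,j\}$ joins adjacent types $u,u'$, the block has one variable for each compatible pair $(\lambda,\lambda')$. This variable names $\lambda$ for $u$ and $\lambda'$ for $u'$.
- Otherwise the block has a single variable, which names nothing.

There are at most $N=k^2\sigma^2$ block variables. In addition, each index $i$ gets a set $Y_i$ of $R=\lceil8(N+L)/\alpha\rceil$ *marker* variables. Put $W=R+k-1$. By (a), $L\le P\le k^2$, so $d\le kR+N=O(k^3\sigma^2/\alpha)$.

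The *markers of $u$* are the variables in $Y_i$ for $i\in I(u)$. A variable is *free for $u$* if it is any other marker, or if it lies in a block disjoint from $I(u)$.

**The distribution** Let $u$ be a type, let $\chi$ be a function from its labels to $I(u)$, and let $z\in\{0,1\}^d$. Define the point $x(u,\chi,z)$ as follows.

1. The markers of $u$ equal $1$.
2. The variable in block $I(u)$ that names $\lambda$ equals $\chi(\lambda)$.
3. Consider a variable in a block $\{i,j\}$ with $i\in I(u)$ and $j\notin I(u)$. It equals $j$ if it names for $u$ a label $\lambda$ with $\chi(\lambda)\ne i$. Otherwise it equals $i$.
4. The variables free for $u$ take their values from $z$.

Let $D_u$ be the distribution of this point for uniform and independent $\chi,z$. Let $\mu$ be the distribution on $A$ proportional to degree. To sample from $D$, draw $a$ from $\mu$, then a uniform copy $u$ of $a$, and then a point from $D_u$.

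For a term $t$, let $\Lambda(t,u)$ be the set of labels that its variables name for $u$. Let $m(t,u)$ be $|\Lambda(t,u)|$ plus the number of its variables that are free for $u$. Under $D_u$, a variable naming $\lambda$ for $u$ is a bijective function of the fair bit $\chi(\lambda)$. The free variables are further independent fair bits, and all other variables are constant. Therefore
$$D_u(t)\in\{0,\,2^{-m(t,u)}\},\tag{5}$$
and it is easy to decide which. This gives the claim about computing $D(t)$.

Call $t$ *heavy for $u$* if $D_u(t)\ge2^{-L}$. By (5), this implies $m(t,u)\le L$. Call $t$ *good for $u$* if it is heavy for $u$ and contains a marker of $u$. For a clustering $C$, let $p(C)$ be the probability, when $u$ and $x$ are drawn as above, that $x$ lies in a term of $C$ that is good for $u$.

**LEMMA 4.2.** *If $|C|\le\alpha2^L/8$ and $Q(C,D)\ge\alpha W$, then $p(C)\ge\alpha/6$.*

**LEMMA 4.3.** *For every clustering $C$, $\ \mathrm{val}(\Gamma)\ge(p(C)-2L/P)/L^2$.*

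*Proof of Theorem 4.1.* Part (ii) follows from the two lemmas, since $2L/P\le\alpha/12$.

For part (i), fix a labeling that satisfies every edge, and give each type $u$ the label $\lambda_u$ of its vertex. In each block with a role, select the variable that names these labels. It exists because labels of adjacent types are compatible. In every other block select the only variable.

Let $t_i$ require that all of $Y_i$ equal $1$ and that, for every $j\ne i$, the selected variable of block $\{i,j\}$ equal $i$. These $k$ terms are disjoint and have length $W$. By rules 1–3, the point $x(u,\chi,z)$ satisfies $t_i$ for $i=\chi(\lambda_u)$. □

*Proof of Lemma 4.2.* We have $Q(C,D)=E_u\sum_{t\in C}|t|D_u(t)$. Every term satisfies $|t|\le2R+N+m(t,u)$, and $N+L\le\alpha R/8$. We split the sum into three parts.

- A good term has length at most $3R$. Good terms contribute at most $3R\,p(C)$.
- A heavy term without markers of $u$ has length at most $N+L$. Such terms contribute at most $\alpha R/8$.
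- Any other term with $D_u(t)>0$ has $m=m(t,u)>L$. It contributes at most $(2R+N+m)2^{-m}\le3R\,2^{-L}$. These terms contribute at most $3\alpha R/8$ in all.

Thus $\alpha R\le Q(C,D)\le3R\,p(C)+\alpha R/2$. □

*Proof of Lemma 4.3.* We sample one point for every vertex of $A$, using the same $z$ for all of them. Two of these points then cannot be separated by a variable that is free for both.

Choose a uniform $z$. Independently for each $a\in A$, choose a uniform copy $u_a$ and a uniform function $\chi_a$, and put $x_a=x(u_a,\chi_a,z)$. Let $U_0$ be the set of vertices $a$ such that $x_a$ lies in a term $t_a\in C$ that is good for $u_a$. Then $E[\mu(U_0)]=p(C)$.

For $a\in U_0$, form a set $J_a$ of indices from the variables of $t_a$ that are free for $u_a$. A variable in $Y_i$ contributes $i$, and a variable in block $\{i,j\}$ contributes $i$ and $j$. Since $t_a$ is heavy, $|J_a|\le2L$. Call $a$ *shielded* if $J_a$ meets $I(u_{a'})$ for some $a'$ adjacent to $a$.

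Condition on $z,u_a,\chi_a$, which determine whether $a\in U_0$ and determine $J_a$. By (c), at most $2L$ types adjacent to $u_a$ have an index in $J_a$. Each of them is the chosen copy of its vertex with probability $1/P$. So $a$ is shielded with probability at most $2L/P$. Let $U$ be the set of unshielded vertices in $U_0$, and fix an outcome with
$$\mu(U)\ge p(C)-2L/P.$$
For $a\in U$ put $\Lambda_a=\Lambda(t_a,u_a)$. This set has at most $L$ labels.

We claim that for adjacent $a,a'\in U$, the set $\Lambda_a\times\Lambda_{a'}$ contains a compatible pair. Write $u=u_a$ and $u'=u_{a'}$. The term $t_a$ contains a marker of $u$, which by (b) is free for $u'$. Since $a'$ is not shielded, $t_{a'}$ does not contain this marker. Hence $t_a\ne t_{a'}$, and the two terms contain opposite literals of some variable $v$. In particular $x_a$ and $x_{a'}$ differ on $v$.

The variable $v$ is not free for both types, since both points would then take its value from $z$. If $v$ were free for $u$ but not for $u'$, it would contribute an index of $I(u')$ to $J_a$, and $a$ would be shielded. The reverse case is symmetric. So $v$ is free for neither type. By (b), it lies in a block $\{i,j\}$ with $i\in I(u)$ and $j\in I(u')$. It therefore names a compatible pair, and this pair is in $\Lambda_a\times\Lambda_{a'}$. The claim follows.

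Now give each $a\in U$ an independent uniform label from $\Lambda_a$, or any label if $\Lambda_a$ is empty. For each $b\in B$ with a neighbor in $U$, fix one such neighbor $a_b$ and give $b$ the projection of its label. Label the other vertices arbitrarily. An edge $(a,b)$ with $a\in U$ is always satisfied if $a=a_b$. Otherwise, by the claim, it is satisfied with probability at least $1/L^2$. These edges form a $\mu(U)$ fraction of $E$, so $\mathrm{val}(\Gamma)\ge\mu(U)/L^2$. □

### 4.2 Consequences for clustering

We use three known reductions from 3SAT formulas of size $n$. Each produces a projection game of value $1$ if the formula is satisfiable, and of value at most $\nu$ otherwise.

**(G1)** [DS14] For every constant $c$, one can take $\nu=(\log n)^{-c}$ with size, label sets and running time $n^{O(1)}$.

**(G2)** [ALM+98, Raz98] For every $\ell\geq 1$, one can take $\nu=2^{-\ell}$ with size, label sets and running time $n^{O(\ell)}$.

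**(G3)** [MR10] There is a constant $\kappa_0>0$ such that one can take any $\nu\ge n^{-\kappa_0}$, with $n^{1+o(1)}\mathrm{poly}(1/\nu)$ edges and label sets of size $2^{\mathrm{poly}(1/\nu)}$. The running time is polynomial in these two quantities.

An $\alpha$-clusterer gives the following *test* for a game. Build $D$ by Theorem 4.1 and run the clusterer, stopping it at its time bound. Accept if the output is a clustering with at most $\alpha2^L/8$ terms and quality at least $\alpha W$. These conditions can be checked exactly.

The test never accepts a game of value less than $\alpha/(12L^2)$. It accepts a game of value $1$ with probability at least $2/3$, provided that the clusterer outputs at most $\alpha2^L/8$ terms. Below, $\alpha>0$ is any constant and $n$ is large.

**THEOREM 4.2.** *Consider $\alpha$-clusterers with no restriction on the number of terms.*

*(i) If one runs in time polynomial in $kd$, then $\mathrm{NP}=\mathrm{RP}$. If one runs in time quasipolynomial in $kd$, then NP has randomized quasipolynomial time algorithms.*

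*(ii) Under SH, there is a constant $\kappa>0$ such that none runs in time $2^{2^{\kappa\sqrt{\log kd}}}$.*

*Proof.* The number of output terms is at most the running time.

For (i), suppose the time is at most $2^{(\log kd)^c}$. Use (G1) with $\nu=(\log n)^{-2c-3}$, and put $L=\lceil(\log n)^{c+1}\rceil$. Then $kd=n^{O(1)}$, so the output has at most $\alpha2^L/8$ terms. Also $\nu<\alpha/(12L^2)$. The test thus decides 3SAT with one-sided error, in polynomial or quasipolynomial time respectively.

For (ii), use (G2) with $\ell=\lceil2\log n\rceil$, and put $L=\lceil\sqrt n\rceil$. Again $\nu<\alpha/(12L^2)$. Now $\log kd=O(\log^2n)$, so for small $\kappa$ the clusterer takes time at most $2^{n^{1/3}}\le\alpha2^L/8$. The test decides 3SAT in time $2^{O(n^{1/3})}$, contrary to SH. □

**THEOREM 4.3.** *Assume SH. There is an absolute constant $c$ such that, for every $0<\theta<2/c$, no $\alpha$-clusterer outputs at most $2^{k^\theta}$ terms and runs in time $d^{O(k^{2-c\theta})}$.*

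*Proof.* By (G3) there is an absolute constant $c_0\ge1$ with the following property. For each constant $0<\theta<1/c_0$, we obtain in time $2^{O(n^{c_0\theta})}$ a game $\Gamma$ with
$$\nu=n^{-3\theta},\qquad|E|\le n^{1+c_0\theta},\qquad\log\sigma\le n^{c_0\theta}.$$
Put $c=128c_0$ and $\tau=c_0\theta$. Then $\theta\le\tau<1/64$.

We first reduce the degree to $\Delta=n^{3\tau}$. At most $2n^{1-2\tau}$ vertices have larger degree. Enumerate their labelings, of which there are at most $2^{2n^{1-\tau}}$. For each labeling, form a game $\Gamma'$ in two steps.

1. Replace each high-degree $a\in A$ by vertices of degree one, whose only label is the guessed label of $a$.
2. For each high-degree $b\in B$, delete the labels of its neighbors that do not project to its guessed label. Then replace $b$ by vertices of degree one.

Discard $\Gamma'$ if a label set becomes empty. If $\Gamma$ has value $1$, so does some $\Gamma'$. Conversely, take any labeling of $\Gamma'$ and restore the high-degree vertices with their guessed labels. Every satisfied edge stays satisfied, so $\mathrm{val}(\Gamma')\le\mathrm{val}(\Gamma)$.

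Apply the test to every $\Gamma'$, with $L=\lceil n^\theta\rceil$. Its left side has at most $|E|$ vertices, so Theorem 4.1 gives
$$k=O\big(n^{5\theta/2+12\tau+(1+\tau)/2}\big)\le n^{1/2+16\tau}\le n^{3/4},\qquad\log d=O(n^\tau).$$
Hence $2^{k^\theta}\le\alpha2^L/8$. Also $\nu<\alpha/(12L^2)$. The tests therefore decide the formula.

The logarithm of the clusterer's running time is
$$O(k^{2-128\tau}\log d)=O\big(n^{(1/2+16\tau)(2-128\tau)+\tau}\big)=O(n^{1-31\tau}).$$
Including the enumeration and the constructions, the total time is $2^{O(n^{1-\tau})}$, contrary to SH. □

Since $\theta$ can be arbitrarily small, no $\alpha$-clusterer with $2^{k^{o(1)}}$ terms runs in time $d^{O(k^{2-\epsilon})}$ for any $\epsilon>0$. In particular, under SH, the exponent of [MOP01] is optimal up to a factor $k^{o(1)}$.

### 4.3 Learning disjoint DNF

An *$\alpha$-learner* receives $k$ and examples, drawn from an arbitrary distribution and labeled by a disjoint $k$-term DNF. With probability at least $2/3$ it outputs a disjoint DNF with accuracy at least $\frac12+\alpha$.

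**THEOREM 4.4.** *Theorems 4.2 and 4.3 hold with $\alpha$-learners in place of $\alpha$-clusterers.*

*Proof.* Define $D_u^-$ by drawing a point from $D_u$ and, for each of the two indices $i\in I(u)$, setting a uniformly chosen marker in $Y_i$ to $0$. Let $D^-$ be the corresponding mixture over types. Give the learner a positive example from $D$ or a negative example from $D^-$, each with probability $\frac12$.

Suppose that $\mathrm{val}(\Gamma)=1$, and consider the DNF from Theorem 4.1(i). It accepts every positive example. On a negative example, the block variables falsify every term but one, and a marker falsifies that one. So this DNF is a valid target.

Conversely, let $C$ be a disjoint DNF with at most $\alpha2^L/8$ terms. Its accuracy is $\frac12+\frac12(D(C)-D^-(C))$, which can be computed exactly, term by term. A term without markers of $u$ has the same probability under $D_u$ and $D_u^-$. The terms that are not heavy for $u$ have total $D_u$-probability at most $\alpha/8$. Hence
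$$D(C)-D^-(C)\le p(C)+\alpha/8.$$
Accuracy $\frac12+\alpha$ thus forces $p(C)\ge\alpha/6$, and Lemma 4.3 gives $\mathrm{val}(\Gamma)\ge\alpha/(12L^2)$. Both proofs now apply with the test checking accuracy instead of quality. □

With $k$-CNF hypotheses, the same targets are learnable in time $d^{O(k)}$ [PV88]. Under SH, insisting on a disjoint DNF with $2^{k^{o(1)}}$ terms raises this exponent to $k^{2-o(1)}$.

## References

[ABF+08] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *Journal of Computer and System Sciences*, 74(1), 2008.

[Abr79] J. A. Abraham. An improved algorithm for network reliability. *IEEE Transactions on Reliability*, R-28(1), 1979.

[AKK99] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58(1), 1999.

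[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

[Ant26] Anthropic. A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.

[CMS20] A. Chattopadhyay, N. Mande, and S. Sherif. The log-approximate-rank conjecture is false. *Journal of the ACM*, 67(4), 2020.

[DS14] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[DSS16] A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *COLT*, 2016.

[EH89] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3), 1989.

[KS08] S. Khot and R. Saket. Hardness of minimizing and learning DNF expressions. In *FOCS*, 2008.

[KST23] C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In *SODA*, 2023.

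[LM87] S.-M. Lee and J. Mitchem. An upper bound for the harmonious chromatic number of a graph. *Journal of Graph Theory*, 11(4), 1987.

[LV92] J.-H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In *STOC*, 1992.

[Mol26] H. Molter. Running-time lower bounds under FPT $\ne$ W[1]. arXiv:2611.26080, 2026.

[MOP01] N. Mishra, D. Oblinger, and L. Pitt. Sublinear time approximate clustering. In *SODA*, 2001.

[MR10] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.

[MS22] K. Makarychev and L. Shan. Explainable $k$-means: don't be greedy, plant bigger trees! In *STOC*, 2022.

[Ope26] OpenAI. The exponential time hypothesis is false. Preprint, October 2026.

[PR88] L. Pitt and R. E. Reinke. Criteria for polynomial-time (conceptual) clustering. *Machine Learning*, 2, 1988.

[PV88] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35(4), 1988.

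[Raz98] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

[RT87] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4), 1987.

[SH90] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23, 1990.
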